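\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\WW}{\mathbb W}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Specification Tests for the Propensity Score\\ with Irregular Designs and Many Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sant'Anna and Song (2019) test a propensity score model by cumulating projected residuals in the order of the fitted scores. Their limit theorem keeps the number $k$ of parameters fixed, and it needs a Lipschitz condition that fails for purely discrete covariates and in randomized experiments. We remove both restrictions for Logit and Probit models fitted by maximum likelihood, without changing the tests. The residual process is approximated by a Gaussian process sorted along an independent random direction, and the multiplier bootstrap reproduces its conditional law. Up to logarithms, this holds for every design and every parameter value when $k^2h\to0$, where $h$ is the maximal leverage. The weaker condition $kh\to0$ suffices for Logit models whose covariates have up to order $\log^2n$ digits, and for both links when the fitted index is spread out. In balanced designs the weaker condition allows $k$ to approach $\sqrt n$. We prove that this threshold is sharp up to logarithms, and that maximum likelihood cannot be replaced by an arbitrary $\sqrt n$-consistent estimator.
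\end{abstract}

\section{Introduction}

Since Rosenbaum and Rubin (1983), many treatment effect estimators have started from a model for the probability of treatment. In applications this is nearly always a Logit or Probit model fitted by maximum likelihood (ML). The regressors are often numerous and discrete, and they sometimes predict treatment only weakly.

Sant'Anna and Song (2019, henceforth SS) check such a model with a process that sums residuals over the units whose fitted score is below a threshold. They combine the dimension reduction of Stute and Zhu (2002) with the orthogonal projection of Escanciano and Goh (2014). Their Theorem 1 states that this process is asymptotically equivalent to its version at the true parameter, and so has a Gaussian limit. The theorem fixes the distribution of the data and the number $k$ of parameters. It also assumes that the distribution function of the score is Lipschitz in the parameter. In a model with an intercept, this forces the index to have a bounded density.

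The last assumption matters. In a randomized experiment all true scores coincide, and the process at the true parameter vanishes identically. The feasible process does not, because it sorts the sample along a direction determined by the same noise that it then cumulates.

In this paper we prove a limit theorem that covers these cases and lets $k$ grow. It holds along arbitrary sequences of designs and parameter values, subject to a bound on the maximal leverage $h$. The estimated ordering need not converge. We show instead that it is asymptotically independent of the projected residuals, which is enough to justify the multiplier bootstrap. Up to logarithms, $k^2h\to0$ always suffices. The condition $kh\to0$, familiar from Huber (1973), suffices in two leading cases. One of them is the Logit model with covariates stored to a finite number of digits. The tests can reject a true model with probability tending to one when $kh\to\infty$.

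Apart from SS, the work closest to ours is that of Tan and Zhu (2017). They treat a residual process with an estimated index under $k^5/n\to0$ and regularity conditions that make the estimated direction consistent. Larger dimensions have been reached with other statistics. Tan, Guo and Zhu (2022) and Hu, Li and Xia (2026) use weighted residual processes that are not sorted by the fitted index. Theorem 2.1 of Tan, Tang and Zhu (2026) allows sparsity close to $\sqrt n$, for sub-Gaussian covariates and a given sorting direction. Jankov\'a et al.\ (2020) split the sample, Escanciano (2026) cross-fits a kernel statistic, and Sant'Anna and Song (2026) integrate over all directions in fixed dimension. Barber and Janson (2022) calibrate general statistics by perturbing the estimator and resampling conditionally on it. To our knowledge, no earlier result for the process sorted by in-sample fitted scores reaches $k\approx\sqrt n$, or is uniform over designs with a degenerate index.

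Several of our ideas have precedents. The principle that residuals may be tested against functions of independent fitted values is classical in the Gaussian linear model (Milliken and Graybill, 1970). The orthogonality that replaces it here is the one in Hausman (1978). Our coupling adapts the martingale embedding method of Eldan, Mikulincer and Zhai (2020). Lemma \ref{lem:infer} adapts the inference dimension argument of Kane et al.\ (2017) and its average-case form in Hopkins, Kane and Lovett (2019). Bootstrap validity under random limit laws is studied in general by Cavaliere and Georgiev (2020).

Section \ref{sec:frame} describes the tests, and Section \ref{sec:theory} gives their asymptotic properties. Section \ref{sec:sharp} shows what cannot be relaxed. Section \ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Testing Framework}\label{sec:frame}

\subsection{Background}

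We condition on the covariates. Thus $x_1,\dots,x_n$ are nonrandom vectors that span $\mathbb R^k$, and the treatment indicators $D_i$ are independent with $\PP(D_i=1)=p_i$. The model is $q(x,\theta)=\Psi(x'\theta)$, where $\Psi$ is the logistic or the standard normal distribution function. The null hypothesis is
\[
H_0:\quad p_i=q(x_i,\theta_0)\ \text{ for all } i,\ \text{ for some }\theta_0\in\mathbb R^k .
\]
The dimension, the design and $\theta_0$ may all change with $n$. Let $\hat\theta_n$ be the ML estimator, set to zero if it does not exist.

Put $\psi=\Psi'$, $v=\Psi(1-\Psi)$ and $\lambda=\psi/v$. Let $q_i,\psi_i,v_i,\lambda_i$ be the values of $\Psi,\psi,v,\lambda$ at $x_i'\theta_0$. Define $g_i=\psi_ix_i$, $z_i=\lambda_ix_i$, $V=\operatorname{diag}(v_i)$ and the information matrix $\mathcal I_n=\sum_iv_iz_iz_i'$. The maximal leverage is
\[
h_n=\max_{i\le n}\ z_i'\Big(\sum_{j=1}^ng_jg_j'\Big)^{-1}z_i .
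\]
It is invariant to linear changes of the covariates and is at least $k/n$. We call a design balanced if $h_n$ is of order $k/n$ up to logarithms.

\begin{remark}
SS state their null hypothesis conditionally on $q(X,\theta_0)$. The proofs of their Lemmas A.3 and A.5 use that the errors are centered conditionally on all covariates, which is our $H_0$.
\end{remark}

\subsection{Projection-based specification tests}

Let $\eps(\theta)$ be the vector with entries $D_i-q(x_i,\theta)$. Let $\Pi(\theta)$ be the orthogonal projector onto the column space of the $n\times k$ matrix $G(\theta)$ with rows $\psi(x_i'\theta)x_i'$. We omit the argument when $\theta=\theta_0$ and use a hat when $\theta=\hat\theta_n$. With $A(u,\theta)=\{i:q(x_i,\theta)\le u\}$ and $1_A$ the indicator vector of $A$, the process of SS is
\[
\hat R^p_n(u)=n^{-1/2}\,\hat\eps'(I-\hat\Pi)1_{A(u,\hat\theta_n)},\qquad u\in[0,1].
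\]
Their test statistics are
\[
KS_n=\sup_u|\hat R_n^p(u)|,\qquad CvM_n=\frac1n\sum_{j=1}^n\hat R^p_n\big(q(x_j,\hat\theta_n)\big)^2 .
\]
Throughout, $T_n$ denotes either $KS_n$ or $CvM_n^{1/2}$.

To separate the residuals from their ordering, define for $y\in\mathbb R^n$ and $\theta\in\mathbb R^k$
\[
R(u;y,\theta)=n^{-1/2}\,y'(I-\Pi)1_{A(u,\theta)} .
\]
Let $T(y,\theta)$ be the statistic computed from this process and the scores $q(x_j,\theta)$. The process $R(u;\eps,\theta_0)$ is the infeasible process $R^p_{n0}$ of SS, with the projection taken under the empirical distribution of the covariates.

\section{Asymptotic theory}\label{sec:theory}

We study $\hat R_n^p$ under $H_0$ and under local alternatives, and then turn to the bootstrap. We write $X_n\prec a_n$ if there is a universal constant $C$ such that $\PP(|X_n|\le a_n\log^Cn)\to1$.

\subsection{Asymptotic null distribution}

Neither of the following conditions is required, but each one improves the admissible dimension.
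\begin{itemize}
\item[(D)] \emph{Digits.} The link is logistic. Each covariate, after multiplication by a nonzero constant, takes integer values of absolute value at most $\exp(\log^2n)$.
\item[(S)] \emph{Spread.} $\sup_t\#\{i:t\le x_i'\hat\theta_n\le t+h_n\}=O_p(nh_n\log n)$.
\end{itemize}
Set
\[
\nu_n=\begin{cases}kh_n&\text{if (D) or (S) holds},\\ k^2h_n&\text{otherwise.}\end{cases}
\]

\begin{assumption}\label{ass}
$\nu_n\log^Kn\to0$, where $K$ is a sufficiently large universal constant.
\end{assumption}

Condition (D) says nothing about $\theta_0$. It allows dummies, ties and zero slopes. Condition (S) is the counterpart of the Lipschitz assumption of SS; see Corollary \ref{cor}. For a fixed model with i.i.d.\ covariates and nonsingular $\E[g_ig_i']$, Assumption \ref{ass} holds in probability as soon as the covariates have more than two moments (Logit) or more than four (Probit).

\begin{theorem}\label{th:null}
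Let Assumption \ref{ass} and $H_0$ hold. The data can be defined on a common probability space with \emph{independent} vectors
\[
\gamma\sim N(0,V),\qquad \tilde\theta_n\sim N(\theta_0,\mathcal I_n^{-1})
\]
and a random nondecreasing map $\phi_n:[0,1]\to[0,1]$, such that:
\begin{itemize}
\item[(a)] $\sup_u n^{-1}|A(u,\hat\theta_n)\,\triangle\, A(\phi_n(u),\tilde\theta_n)|\prec h_n^{1/4}$ and
\[
\sup_u\big|\hat R_n^p(u)-R(\phi_n(u);\gamma,\tilde\theta_n)\big|\prec\nu_n^{1/20};
\]
\item[(b)] $|T_n-T(\gamma,\tilde\theta_n)|\prec\nu_n^{1/20}$;
\item[(c)] if (S) holds, then also $\sup_u|\hat R_n^p(u)-R(u;\eps,\theta_0)|\prec\nu_n^{1/4}$.
\end{itemize}
\end{theorem}

Part (c) is the expansion in Theorem 1 of SS. In balanced designs it now holds for $k$ up to $\sqrt n$ divided by a power of $\log n$. Parts (a) and (b) remain true when that expansion fails. In a randomized experiment, for instance, the slopes in $\tilde\theta_n$ are centered normal, and the approximating law is a mixture of Gaussian laws over sorting directions. The theorem applies to all sequences that satisfy Assumption \ref{ass}, so it is uniform over designs and parameter values. We have not optimized the exponent $1/20$.

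\subsection{Asymptotic power}

Consider the local alternatives
\[
H_{1n}:\quad p_i=q_i+d_i,\qquad |d_i|\le\bar c\,v_i/\sqrt n ,
\]
where $\bar c$ is fixed. The departure $d=(d_1,\dots,d_n)'$ need not be a function of the index.

\begin{theorem}\label{th:local}
Under Assumption \ref{ass} and $H_{1n}$, parts (a) and (b) of Theorem \ref{th:null} hold with $\gamma+d$ in place of $\gamma$, and with $\tilde\theta_n\sim N(\theta_0+\mathcal I_n^{-1}\sum_id_iz_i,\ \mathcal I_n^{-1})$.
\end{theorem}

Departures of order $n^{-1/2}$ therefore produce the drift $R(\cdot\,;d,\tilde\theta_n)$ over the whole range of dimensions. It is the drift found by SS, evaluated along the random ordering.

\subsection{Computation of critical values}

Let $\omega_1,\omega_2,\dots$ be i.i.d.\ draws from a fixed bounded distribution with mean zero and variance one, independent of the data. The bootstrap statistic $T_n^*$ of SS is obtained from $T_n$ by replacing $\hat\eps_i$ with $\omega_i\hat\eps_i$. Let $F_n^*$ be its distribution function given the data, and for $\alpha\in(0,1)$ put $c_n^*=\inf\{t:F_n^*(t)\ge1-\alpha\}$. For nonrandom $\theta$, let $F_\theta$ be the distribution function of $T(\gamma,\theta)$.

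\begin{theorem}\label{th:boot}
Let Assumption \ref{ass} hold and fix $\eta>0$. Under $H_0$ or $H_{1n}$,
\begin{equation}\label{eq:boot}
\sup_{t\ge\eta}|F_n^*(t)-F_{\tilde\theta_n}(t)|=o_p(1).
\end{equation}
Under $H_0$,
\begin{equation}\label{eq:size}
\limsup_n\PP\big(T_n>\max\{c_n^*,\eta\}\big)\le\alpha\le\liminf_n\PP\big(T_n>c_n^*\ \text{or}\ c_n^*\le\eta\big).
\end{equation}
In particular, $\PP(T_n>c_n^*)\to\alpha$ under $H_0$ whenever $1/c_n^*=O_p(1)$.
\end{theorem}

The last proviso concerns an observed quantity. Some such condition is needed, since $T_n=c_n^*=0$ in a saturated model. The next result restates the conditions for random samples.

\begin{corollary}\label{cor}
Let the covariates be i.i.d.\ copies of a vector $X$ whose law may depend on $n$, and let $H_0$ hold given the covariates. Suppose that $\|\theta_0\|$ and the sub-Gaussian norms of $a'X$, $\|a\|=1$, are bounded, and that the eigenvalues of $\E[g_ig_i']$ are bounded away from zero. Then \eqref{eq:size} holds if
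\[
k^3\log^{K+3}n=o(n).
\]
The weaker condition $k^2\log^{K+3}n=o(n)$ suffices if (D) holds with probability tending to one. It also suffices if the densities of $X'\theta$ are uniformly bounded for $\theta$ within a fixed distance of $\theta_0$.
\end{corollary}

\section{Sharpness of the conditions}\label{sec:sharp}

Two explicit designs show that the growth rate and the choice of estimator both matter.

\begin{theorem}\label{th:sharp}
The following statements hold for the Logit model under $H_0$, for both statistics.
\begin{itemize}
\item[(a)] Let $k$ and $m$ be integer sequences with $k/m\to\infty$ and $\log k=o(m)$, and put $n=2(k-1)m$, so that $k^2/n\to\infty$. There are designs with $h_n\asymp k/n$, satisfying both (D) and (S), for which $T_n\to\infty$ in probability and $\PP(T_n>c_n^*)\to1$.
\item[(b)] For every $\beta<1$ there are a fixed $k$, designs satisfying (D) with $h_n\asymp1/n$ and $\theta_0=0$, and an estimator $\check\theta_n$ with $\sqrt n\|\check\theta_n-\theta_0\|\to0$, such that the test computed from $\check\theta_n$ has $\liminf\PP(T_n>c_n^*)\ge\beta$.
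\end{itemize}
\end{theorem}

By part (a), only the logarithmic factor in Assumption \ref{ass} can be improved under (D) or (S). By part (b), the invariance to the estimator obtained by SS does not survive the removal of their Lipschitz condition. What protects ML is that its score $\sum_i\eps_iz_i$ is uncorrelated with $(I-\Pi)\eps$.

\section{Conclusion}\label{sec:concl}

When they are computed from the ML estimator, the tests of SS need no condition on the distribution of the index, and they tolerate a growing number of covariates. For Logit models with digitized covariates, and for both links with a spread-out index, we have located the dimension at which they break down, up to logarithms.

Two limitations remain. If neither (D) nor (S) holds, we do not know whether $k^2h_n$ can be replaced by $kh_n$. We have also treated only Logit and Probit models, whereas SS allow general smooth parametric models.

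\appendix
\setcounter{section}{1}
\setcounter{equation}{0}
\section*{Appendix A: Mathematical Proofs}

Until the proof of Theorem \ref{th:sharp} we work under $H_{1n}$, which contains $H_0$ as the case $d=0$. We take $n$ large, drop it as a subscript, and put $L=\log n$. Constants $c,C>0$ may change from line to line. Those in exponents of $L$ are universal, and $K$ is chosen after all of them. The abbreviation w.p.a.1 means ``with probability approaching one.''

By a linear change of coordinates we assume $\mathcal I_n=I$. Let $Z$ have rows $z_i'$, so that $G=VZ$, $Z'VZ=I$ and $G'G\preceq I$. Define
\[
\eps^\circ=\eps-d,\qquad w_A=n^{-1/2}(I-\Pi)1_A,\qquad \rho(A,B)=(|A\triangle B|/n)^{1/2}.
\]
The definition of $h$ and the identity $\sum_i\Pi_{ii}=k$ give
\begin{equation}\label{eq:basic}
\|z_i\|^2\le h,\quad \Pi_{ii}\le h,\quad k/n\le h,\quad \|w_A\|_\infty\le2\sqrt h,\quad \|w_A-w_B\|\le\rho(A,B).
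\end{equation}
For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

Let $A_j(\theta)=\{i:(x_i-x_j)'\theta\le0\}$. The sets $A(u,\theta)$ form the nested family $\mathcal C(\theta)=\{\emptyset,A_1(\theta),\dots,A_n(\theta)\}$. Put $r=\lceil L\rceil$. Let $\mathcal U$ consist of all unit vectors produced by the Gram--Schmidt process from linearly independent sequences of at most $r$ of the vectors $x_i$ and $x_i-x_j$. Then $\log|\mathcal U|\le L^3$.

Besides the inequalities of Hoeffding and Bernstein, we use the following facts.
\begin{itemize}
\item[(F1)] (Tropp, 2012, Theorem 1.6.) Let $X_i$ be independent centered $k\times k$ matrices with $\|X_i\|\le M$, and let $\sigma^2$ bound $\|\sum\E X_iX_i'\|$ and $\|\sum\E X_i'X_i\|$. Then $\PP(\|\sum X_i\|\ge x)\le2k\exp\{-x^2/(2\sigma^2+2Mx/3)\}$.
\item[(F2)] (Boucheron et al., 2005, Theorem 2.) Let $f$ be a function of independent variables, and let $f^{(l)}$ be its value after the $l$th one is resampled. Put $\mathcal V=\sum_l\E'(f-f^{(l)})^2$, where $\E'$ integrates over the new draw. Then $\|f-\E f\|_{L_p}\le C\sqrt p\,\|\mathcal V^{1/2}\|_{L_p}$ for $p\ge2$.
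\item[(F3)] (Bercu and Touati, 2008, Theorem 2.1.) Independent centered square-integrable $X_i$ satisfy $\PP\{|\sum X_i|\ge x,\ \sum(X_i^2+\E X_i^2)\le y\}\le2e^{-x^2/(2y)}$.
\item[(F4)] (Talagrand, 1995.) If $X$ has independent coordinates, each confined to an interval of length one, and $\mathcal K$ is convex, then $\PP(X\in\mathcal K)\,\PP\{\operatorname{dist}(X,\mathcal K)\ge x\}\le e^{-x^2/4}$.
\item[(F5)] (Yurinskii's coupling; Pollard, 2002, Chapter 10, Theorem 10.) Let $X_i$ be independent centered vectors in $\mathbb R^J$, and put $b=Jx^{-3}\sum\E\|X_i\|^3$. Their sum can be coupled with a centered normal vector of the same covariance so that the distance exceeds $3x$ with probability at most $Cb(1+|\log b|/J)$.
\item[(F6)] (Nazarov's inequality; Chernozhukov et al., 2017.) The maximum of $N\ge2$ centered jointly normal variables with variances at least $\sigma^2$ lies in a given interval of length $x$ with probability at most $Cx\sqrt{\log N}/\sigma$.
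\item[(F7)] For positive semidefinite matrices, $\|M_1^{1/2}-M_2^{1/2}\|$ is at most $\|M_1-M_2\|^{1/2}$, and at most $\|M_1-M_2\|\,\|M_2^{-1/2}\|$ if $M_2$ is invertible.
\end{itemize}

The first lemma expands the estimator and the projected residuals. It uses only $khL^K\to0$.

\begin{lemma}\label{lem:ml}
Put $\hat\delta=\hat\theta-\theta_0$ and $S=Z'\eps$. There is a nonrandom $b$ with $\|b\|\le L^C\sqrt{kh}$ such that
\begin{gather*}
\max_{a\in\mathcal U}|a'(\hat\delta-b-S)|\prec\sqrt h,\qquad \|\hat\delta\|\prec\sqrt k,\qquad
\|Z\hat\delta\|_\infty+\|\hat\eps-\eps\|_\infty+\|\hat\Pi-\Pi\|\prec\sqrt h,\\
\|(I-\hat\Pi)\hat\eps-(I-\Pi)\eps\|\prec\sqrt{kh}.
\end{gather*}
\end{lemma}

\begin{proof}
The likelihood ratio of $H_{1n}$ has second moment $\prod_i(1+d_i^2/v_i)\le e^{\bar c^2}$ under $H_0$. It therefore suffices to work under $H_0$.

\emph{Step 1: Taylor expansions.} Both links satisfy $\lambda\ge c$, $|\psi^{(j)}|\le C\lambda^j\psi$ and $|\lambda^{(j)}|\le C\lambda^{j+1}$ for $j\le3$. For the Logit, $\lambda=1$ and this is immediate. For the Probit, Mills' ratio gives $\lambda(s)\asymp1+|s|$. The bound on $\psi^{(j)}$ follows, then $|v^{(j)}|\le C\lambda^jv$, and then the bound on $\lambda^{(j)}$ by the quotient rule.

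Put $t_i=z_i'\delta$. For $|t_i|\le c$ these bounds give, with bounded nonrandom coefficients $\kappa_{ji}$,
\begin{align*}
\lambda(x_i'(\theta_0+\delta))&=\lambda_i\{1+\kappa_{1i}t_i+\kappa_{2i}t_i^2+O(|t_i|^3)\},\\
\psi(x_i'(\theta_0+\delta))&=\psi_i\{1+\kappa_{3i}t_i+O(t_i^2)\},\\
q(x_i,\theta_0+\delta)&=q_i+v_i\{t_i+\kappa_{3i}t_i^2/2+O(|t_i|^3)\}.
\end{align*}
Let $m_i=|\eps_i|+v_i$, $c_i=\kappa_{2i}\eps_i-(\kappa_{1i}+\kappa_{3i}/2)v_i$ and $E_1=\sum\kappa_{1i}\eps_iz_iz_i'$. The score at $\theta_0+\delta$ equals
\begin{equation}\label{eq:score}
S-\delta+Q(\delta)+\sum_iO(m_i|t_i|^3)z_i,\qquad Q(\delta)=E_1\delta+\sum_ic_it_i^2z_i .
\end{equation}

Let $\bar G=G(G'G)^{-1/2}$, with rows $\bar g_i'$, and $E_2=\sum\kappa_{3i}\eps_i\bar g_iz_i'$. Note that $\|\bar g_i\|^2=\Pi_{ii}$ and $\E m_i=3v_i$. By \eqref{eq:basic}, Bernstein's inequality and (F1), there is an event $\mathcal E$ of probability at least $1-e^{-L^5}$ on which
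\[
\|S\|+\|\bar G'\eps\|\le L^C\sqrt k,\qquad \|ZS\|_\infty+\|E_1\|+\|E_2\|\le L^C\sqrt h,\qquad \sum_im_iz_iz_i'\preceq4I .
\]
The last bound implies $\|\sum_ie_im_iz_iz_i'\|\le4\max_i|e_i|$ for all real $e_i$. We use this repeatedly.

\emph{Step 2: the estimator.} Work on $\mathcal E$. On the ball $\|\delta-S\|\le1$ we have $\|Z\delta\|_\infty\le L^C\sqrt h$ and $\|\delta\|\le L^C\sqrt k$. There $\|Q(\delta)\|\le L^C\sqrt{kh}$, and the remainder in \eqref{eq:score} has norm at most $L^Ch\sqrt k$. So the map that adds the score to $\delta$ sends the ball into itself. By Brouwer's theorem the score has a zero in the ball, and by strict concavity of the log-likelihood this zero is $\hat\delta$. Moreover,
\[
Q(\hat\delta)-Q(S)=\Big\{E_1+\sum_ic_i\,z_i'(\hat\delta+S)\,z_iz_i'\Big\}(\hat\delta-S).
\]
Hence $\|\hat\delta-S-Q(S)\|\le L^C\sqrt h$.

Set $b=\E Q(S)$. Since $\|Q(S)\|\le n^C$ always, $\|b\|\le L^C\sqrt{kh}$. Fix a unit vector $a$. Switching $D_l$ changes $S$ by $\pm z_l$, and it changes the coefficients $\eps_l$ and $c_l$. On $\mathcal E$ the resulting change in $a'Q(S)$ is at most
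\[
\Big|a'\Big\{E_1+2\sum_ic_i(z_i'S)z_iz_i'\Big\}z_l\Big|+C\sqrt h\,\|z_l\|^2+L^C\sqrt h\,|a'z_l| .
\]
Resampling switches $D_l$ with probability $|\eps_l|$. Thus in (F2), $\mathcal V\le L^C(h+kh^2)\le L^Ch$ on $\mathcal E$, and $\mathcal V\le n^C$ always. Taking $p=L^3\ge\log|\mathcal U|$ gives $\E\max_{a\in\mathcal U}|a'(Q(S)-b)|\le L^C\sqrt h$. This proves the claims about $\hat\delta$ and $\hat\eps-\eps$.

\emph{Step 3: the projection.} Take $t_i=z_i'\hat\delta$. The vector $\hat\eps-\eps+\hat G\hat\delta$ has entries $O(v_it_i^2)$, so its norm is at most $C\|Z\hat\delta\|_\infty\|\hat\delta\|\prec\sqrt{kh}$. Since $(I-\hat\Pi)\hat G=0$, it remains to bound $(\hat\Pi-\Pi)\eps$.

We have $\hat\Pi=G_1(G_1'G_1)^{-1}G_1'$ with $G_1=\operatorname{diag}\{1+\kappa_{3i}t_i+O(t_i^2)\}\bar G$. Both $G_1$ and $G_1(G_1'G_1)^{-1}$ are within $L^C\sqrt h$ of $\bar G$ in operator norm, which bounds $\|\hat\Pi-\Pi\|$. Also
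\[
\|(G_1-\bar G)'\eps\|\le\|E_2\hat\delta\|+C\Big(\sum_i\eps_i^2t_i^4\Big)^{1/2}\prec\sqrt{kh}.
\]
Together with $\|\bar G'\eps\|\prec\sqrt k$, this gives $\|(\hat\Pi-\Pi)\eps\|\prec\sqrt{kh}$.
\end{proof}

We next construct the coupling. Split the sample into nonrandom parts $N_1$ and $N_2$, and let $Z_s$ be $Z$ with the rows outside $N_s$ set to zero. By (F1) applied to a random split, we may choose the parts so that $\Sigma_s=Z_s'VZ_s\succeq I/3$ for $s=1,2$. Note that $\Sigma_1+\Sigma_2=I$.

Let $\BB$ and $\WW^\circ$ be independent standard Brownian motions in $\mathbb R^n$ and $\mathbb R^k$, with joint filtration $\mathcal F_t$. Let $\BB^{(s)}$ collect the coordinates of $\BB$ in $N_s$. Consider the strong solutions of the Wright--Fisher equations
\[
dM_i(t)=Y_i(t)^{1/2}\,d\BB_i(t),\qquad Y_i=M_i(1-M_i),\qquad M_i(0)=p_i .
\]
These are independent martingales in $[0,1]$. It\^o's formula gives
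\begin{equation}\label{eq:EY}
\E Y_i(t)=e^{-t}p_i(1-p_i),\qquad |\E Y_i(t)-e^{-t}v_i|\le\bar c\,e^{-t}v_i/\sqrt n .
\end{equation}
So $M_i(\infty)$ is Bernoulli with mean $p_i$, and we take $D_i=M_i(\infty)$.

Put $Y_t=\operatorname{diag}\{Y_i(t)\}$ and $\Sigma_{st}=Z_s'Y_tZ_s$. Take a polar decomposition $Y_t^{1/2}Z_s=O_{st}\Sigma_{st}^{1/2}$, where $O_{st}$ has $k$ orthonormal columns supported on $N_s$ and is a Borel function of $(M_i(t))_{i\in N_s}$. Then $O_t=\sum_sO_{st}\Sigma_s^{1/2}$ also has orthonormal columns. Define
\[
d\WW=O_t'\,d\BB,\qquad d\tilde\BB=(I-O_tO_t')\,d\BB+O_t\,d\WW^\circ .
\]
By L\'evy's characterization, $(\WW,\tilde\BB)$ is a standard $\mathcal F_t$-Brownian motion in $\mathbb R^{k+n}$. Its increments after $t$ are independent of $\mathcal F_t$, and its two components are independent. Hence $\tilde\BB$ remains a Brownian motion in the enlarged filtration $\mathcal F_t\vee\sigma(\WW)$.

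Define $t_0\in(0,L]$ by $e^{-t_0}=L^6h$, and put
\[
\xi_s=\int_0^\infty e^{-t/2}\Sigma_s^{1/2}O_{st}'\,d\BB,\qquad
\xi=\xi_1+\xi_2=\int_0^\infty e^{-t/2}d\WW,\qquad
\tilde\eps=\int_0^{t_0}Y_t^{1/2}d\tilde\BB .
\]
Then $\xi_s\sim N(0,\Sigma_s)$ is a function of $\BB^{(s)}$, and $\xi\sim N(0,I)$ is a function of $\WW$. If $w$ is $\sigma(\WW)$-measurable, then $w'\tilde\eps$ is the terminal value of a martingale in the enlarged filtration, with quadratic variation at most $L\|w\|^2/4$. Therefore
\begin{equation}\label{eq:subg}
\PP\big(|w'\tilde\eps|>x\|w\|\ \big|\ \WW\big)\le2e^{-2x^2/L}.
\end{equation}

\begin{lemma}\label{lem:embed}
(a) $\max_{a\in\mathcal U}|a'(Z'\eps^\circ-\xi)|\prec\sqrt h$.

(b) If $\mathcal A$ is a nonrandom family of subsets with $\log|\mathcal A|\le kL^5$, then $\max_{A\in\mathcal A}|w_A'(\eps^\circ-\tilde\eps)|\prec\sqrt{kh}$.
\end{lemma}

\begin{proof}
\emph{Times after $t_0$.} The vector $e=D-M(t_0)$ has independent centered entries, bounded by one, with variances at most $2L^6hv_i$. Bernstein's inequality and a second moment calculation give
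\[
\max_{a\in\mathcal U}|a'Z'e|\prec\sqrt h,\qquad \max_{A\in\mathcal A}|1_A'e|\prec\sqrt{nkh}+k,\qquad \|\Pi e\|\prec\sqrt{kh}.
\]
For any vector $y$,
\begin{equation}\label{eq:split}
|w_A'y|\le n^{-1/2}|1_A'y|+\|\Pi y\| .
\end{equation}
As $k/\sqrt n\le\sqrt{kh}$, the contribution of $e$ obeys the bounds in (a) and (b). So does the part of $\xi$ accumulated after $t_0$, which is $N(0,L^6hI)$.

\emph{Good times.} Call $t\le t_0$ good if, for $s=1,2$,
\[
\|\Sigma_{st}-e^{-t}\Sigma_s\|\le L^2\sqrt{he^{-t}},\qquad
\max_{A\in\mathcal A}\|Z_s'(Y_t-e^{-t}V)1_A\|\le L^3\sqrt{ke^{-t}} .
\]
By \eqref{eq:EY}, the expectations of the matrix and of the vectors here have norms at most $\bar ce^{-t}/\sqrt n$ and $\bar ce^{-t}$, which are negligible. The first inequality fails with probability at most $Cke^{-cL^4}$, by (F1) with $M=h$ and $\sigma^2=Che^{-t}$. When it holds, (F7) gives
\begin{equation}\label{eq:good}
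e^{-t}I/4\preceq\Sigma_{st}\preceq2e^{-t}I,\qquad \|\Sigma_{st}^{1/2}-e^{-t/2}\Sigma_s^{1/2}\|\le2L^2\sqrt h .
\end{equation}
For the second inequality, fix $A$ and a unit vector $a$, and let $X_i=(a'z_i)\{Y_i(t)-\E Y_i(t)\}$ for $i\in A\cap N_s$. Under \eqref{eq:good},
\[
\sum(X_i^2+\E X_i^2)\le\sum_{i\in N_s}(a'z_i)^2\{Y_i(t)+2\E Y_i(t)\}\le Ce^{-t}.
\]
Apply (F3), with a union bound over $\mathcal A$ and over a $1/2$-net of the sphere with at most $5^k$ points. It follows that each $t\le t_0$ is good with probability at least $1-e^{-L^2}$.

The two integrands displayed in (a) and (b) below have Frobenius norm at most $n^C$. By the It\^o isometry, times that are not good contribute $o_p(1/n)$ in Euclidean norm. We therefore insert the adapted indicator of good times in both integrals.

\emph{Part (a).} The contribution of $[0,t_0]$ to $Z'\eps^\circ-\xi$ is
\[
\int_0^{t_0}\sum_s(\Sigma_{st}^{1/2}-e^{-t/2}\Sigma_s^{1/2})O_{st}'\,d\BB .
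\]
By \eqref{eq:good}, its quadratic variation in each direction is at most $CL^5h$. The exponential martingale inequality and a union bound over $\mathcal U$ give (a).

\emph{Part (b).} We have
\[
\eps^\circ-\tilde\eps=e+\int_0^{t_0}Y_t^{1/2}O_t\,d(\WW-\WW^\circ).
\]
At good times $Y_t^{1/2}O_t=e^{-t/2}G+\Gamma_{1t}+\Gamma_{2t}$, where
\begin{align*}
\Gamma_{1t}&=\sum_sVZ_s\,e^{-t/2}\Sigma_{st}^{-1/2}\big(e^{-t/2}\Sigma_s^{1/2}-\Sigma_{st}^{1/2}\big),\\
\Gamma_{2t}&=\sum_s(Y_t-e^{-t}V)Z_s\Sigma_{st}^{-1/2}\Sigma_s^{1/2}.
\end{align*}
The leading term drops out because $w_A'G=0$. By \eqref{eq:good}, $\|\Gamma_{1t}\|_F\le CL^2\sqrt{kh}$, so the integral of $\Gamma_{1t}$ has norm $\prec\sqrt{kh}$.

Let $y$ be the integral of $\Gamma_{2t}$. Since $\|\Gamma_{2t}'1_A\|\le4L^3\sqrt k$, the exponential martingale inequality gives $\max_{A\in\mathcal A}|1_A'y|\prec k$. By independence and \eqref{eq:EY},
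\[
\E\|\Pi(Y_t-e^{-t}V)Z_s\|_F^2\le\sum_i\operatorname{Var}\{Y_i(t)\}\Pi_{ii}\|z_i\|^2+\bar c^2e^{-2t}k/n\le Ce^{-t}kh .
\]
Hence $\E\|\Pi y\|^2\le CLkh$. Now \eqref{eq:split} gives (b).
\end{proof}

Until the end of the proof of Theorems \ref{th:null} and \ref{th:local}, put
\[
\tilde\theta=\theta_0+b+Z'd+\xi .
\]
Let $\bar\theta$ be $\tilde\theta$ rounded down to the grid $\theta_0+n^{-1}\mathbb Z^k$. Both are functions of $\WW$. By Lemmas \ref{lem:ml} and \ref{lem:embed}(a), there is a nonrandom $\tau=L^C\sqrt h$ such that, w.p.a.1,
\begin{equation}\label{eq:tau}
|a'(\hat\theta-\tilde\theta)|\le\tau\quad\text{and}\quad|a'(\hat\theta-\bar\theta)|\le\tau\qquad\text{for all }a\in\mathcal U .
\end{equation}
In the next lemma the randomness of the estimator does the work of the Lipschitz condition of SS.

\begin{lemma}\label{lem:order}
Let $N=\sum_j|A_j(\hat\theta)\triangle A_j(\tilde\theta)|$. Then $N\prec n^2\sqrt h$. There is a monotone map $A\mapsto\tilde A$ from $\mathcal C(\hat\theta)$ to $\mathcal C(\tilde\theta)$ with $|A\triangle\tilde A|\le2\sqrt N$. There is also such a map in the opposite direction.
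\end{lemma}

\begin{proof}
Under \eqref{eq:tau}, a pair $(i,j)$ contributes to $N$ only if $x_i\ne x_j$ and $|(x_i-x_j)'\tilde\theta|\le\tau\|x_i-x_j\|$. This has probability at most $\tau$, whatever the mean of $\tilde\theta$. Markov's inequality gives the first claim.

Given $A\in\mathcal C(\hat\theta)$, let $t$ be the least number such that more than $\sqrt N$ units $j\notin A$ have $x_j'\tilde\theta\le t$, with $t=\infty$ if there is none. Put $\tilde A=\{i:x_i'\tilde\theta<t\}$. This set increases with $A$, and $|\tilde A\setminus A|\le\sqrt N$. Each $i\in A\setminus\tilde A$ has $|A_i(\tilde\theta)\setminus A_i(\hat\theta)|>\sqrt N$, so there are at most $\sqrt N$ such units. The argument is symmetric in $\hat\theta$ and $\tilde\theta$.
\end{proof}

We need a finer approximation of $\mathcal C(\hat\theta)$ by a small family that depends only on $\WW$. Fix $j$ and put $\Delta_i=x_i-x_j$. For a tuple $\mathbf i$ of $r-1$ indices, let $P_{\mathbf i}$ project onto the span of the corresponding $\Delta$'s, and let $\ell_i(\mathbf i)=\|(I-P_{\mathbf i})\Delta_i\|$. Let $\mathcal B(\theta)$ consist of all unions of at most $4r^2$ sets of the form
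\begin{equation}\label{eq:sets}
\{i:\Delta_i'(\theta+P_{\mathbf i}y)\le-\tau\ell_i(\mathbf i)\},
\end{equation}
where $j$, $\mathbf i$ and $y\in\mathbb R^k$ are arbitrary. For fixed $\theta$, $j$ and $\mathbf i$, the set \eqref{eq:sets} is determined by $n$ affine inequalities in fewer than $r$ variables, so it takes at most $(n+1)^r$ values. Thus $\log|\mathcal B(\theta)|\le CL^4$, whatever the value of $k$.

\begin{lemma}\label{lem:infer}
For $s=1,2$, let $\pi_s$ be a probability measure on $\{1,\dots,n\}$ that is a function of $\BB^{(s)}$. Then, w.p.a.1, every $A\in\mathcal C(\hat\theta)$ has a subset $B\in\mathcal B(\bar\theta)$ with $\pi_s(A\setminus B)\le L^C\sqrt h$ for $s=1,2$.
\end{lemma}

\begin{proof}
The empty set is trivial, so let $A=A_j(\hat\theta)$. Work under \eqref{eq:tau}. Put $\theta_{\mathbf i}=\bar\theta+P_{\mathbf i}(\hat\theta-\bar\theta)$. By the definition of $\mathcal U$,
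\[
|\Delta_i'(\hat\theta-\theta_{\mathbf i})|\le\tau\ell_i(\mathbf i).
\]
Say that $\mathbf i$ \emph{settles} $i$ if $\Delta_i'\theta_{\mathbf i}\le-\tau\ell_i(\mathbf i)$ or $\Delta_i'\theta_{\mathbf i}>\tau\ell_i(\mathbf i)$. In the first case $i\in A$, and the units settled in this way form a set \eqref{eq:sets} with $\theta=\bar\theta$. In the second case $i\notin A$. If $i$ is not settled, then $\ell_i(\mathbf i)>0$ and $|\Delta_i'\hat\theta|\le2\tau\ell_i(\mathbf i)$.

Call an $r$-tuple \emph{flat} if its $\Delta$'s are linearly independent and the projection of $\tilde\theta$ on their span has norm at most $3r\tau$. We claim that a tuple in which no entry is settled by the others is flat. Indeed, each of its vectors is at a positive distance $\ell_i$ from the span of the others. They are therefore independent, and the dual basis of their span has norms $1/\ell_i$. Expanding the projection of $\hat\theta$ in the dual basis bounds its norm by $2r\tau$. The projection of $\hat\theta-\tilde\theta$ has norm at most $\sqrt r\,\tau$, which proves the claim.

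Given $\BB^{(s)}$, the vector $\tilde\theta$ is normal with covariance $\Sigma_{3-s}\succeq I/3$. So each tuple is flat with conditional probability at most $(5r\tau)^r$. By Markov's inequality, w.p.a.1 the flat tuples have $\pi_s^{\otimes r}$-measure at most $\varphi=n^2(5r\tau)^r$, for all $j$ and both $s$.

Let $U$ be any set with $\pi_s(U)>(2\varphi)^{1/r}$, and draw $r$ indices independently from $\pi_s(\cdot\mid U)$. The tuple is flat with probability at most $1/2$. By exchangeability, its last entry is settled by the others with probability at least $1/(2r)$. Hence some $\mathbf i$ settles at least a fraction $1/(2r)$ of the $\pi_s$-mass of $U$.

Start with $U=\{1,\dots,n\}$ and repeatedly remove the units settled in this way, for at most $2r^2$ rounds with $s=1$ and then at most $2r^2$ rounds with $s=2$. The remaining set has $\pi_s(U)\le\max\{e^{-r},(2\varphi)^{1/r}\}\le Cr\tau$ for both $s$. Let $B$ be the union of the sets \eqref{eq:sets} from these rounds. Then $B\subset A$ and $A\setminus B\subset U$.
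\end{proof}

From now on, $\mathcal A$ consists of all sets $A(u,\theta)$, together with the members of $\mathcal B(\theta)$ for all $\theta\in\theta_0+n^{-1}\mathbb Z^k$ with $\|\theta-\theta_0\|_\infty\le n$. Half-spaces cut out at most $(n+1)^{k+1}$ subsets, so $\log|\mathcal A|\le kL^5$. Also $\mathcal B(\bar\theta)\subset\mathcal A$ w.p.a.1. The next lemma is the only one that uses (D) or (S).

\begin{lemma}\label{lem:key}
W.p.a.1, for all $A\in\mathcal C(\hat\theta)$ and $\tilde A\in\mathcal C(\tilde\theta)\cup\mathcal C(\theta_0)$,
\[
|\tilde\eps'(w_A-w_{\tilde A})|\le L^C\{\nu^{1/4}+\rho(A,\tilde A)\}.
\]
\end{lemma}

\begin{proof}
The family $\mathcal B=\mathcal B(\bar\theta)\cup\mathcal C(\tilde\theta)\cup\mathcal C(\theta_0)$ is a function of $\WW$, and $\log|\mathcal B|\le CL^4$. By \eqref{eq:subg}, w.p.a.1,
\begin{equation}\label{eq:two}
|\tilde\eps'(w_A-w_B)|\le
\begin{cases}L^C\rho(A,B)&\text{for all }A,B\in\mathcal B,\\
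L^C\sqrt k\,\rho(A,B)&\text{for all }A,B\in\mathcal A.\end{cases}
\end{equation}
By the first bound, it suffices to show that w.p.a.1 each $A\in\mathcal C(\hat\theta)$ has some $B\in\mathcal B$ with
\begin{equation}\label{eq:goal}
\rho(A,B)\le L^Ch^{1/4},\qquad|\tilde\eps'(w_A-w_B)|\le L^C\nu^{1/4}.
\end{equation}

\emph{The case $\nu=k^2h$.} Apply Lemma \ref{lem:infer} with uniform $\pi_s$, and then the second bound in \eqref{eq:two}.

\emph{Condition (S).} By \eqref{eq:tau}, $\max_i|x_i'(\hat\theta-\tilde\theta)|\le C\tau\sqrt h\le L^Ch$. So (S) gives
\[
\sup_u\rho\{A(u,\hat\theta),A(u,\tilde\theta)\}\prec\sqrt h .
\]
The second bound in \eqref{eq:two} now gives \eqref{eq:goal}.

\emph{Condition (D).} Here the estimator depends on each half of the sample only through a summary with few possible values. Let $[\xi_1]$ be the point of $n^{-3}\mathbb Z^k\cap[-n,n]^k$ nearest to $\xi_1$, and put
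\[
\hat\sigma=\Big(\sum_{i\in N_1}D_ix_i,\ [\xi_1]\Big).
\]
This is a function of $\BB^{(1)}$. By (D) it has at most $\exp(CkL^2)$ possible values, a count that is unaffected by our change of coordinates.

By sufficiency, the Logit estimator $\hat\theta$ is a function of $(\hat\sigma,\BB^{(2)})$. So is the version of $\bar\theta$ computed with $[\xi_1]$ in place of $\xi_1$. That version equals $\bar\theta$ w.p.a.1, since the probability that some coordinate of $\tilde\theta-\theta_0$ is within $n^{-3}$ of $n^{-1}\mathbb Z$ is $O(k/n^2)$.

Substitute a fixed value $\sigma$ for $\hat\sigma$ in these two functions. Let $\mathcal D_\sigma$ be the resulting family of nonempty differences $A\setminus B$ with $A\in\mathcal C(\hat\theta)$ and $B\in\mathcal B(\bar\theta)$. It depends only on $\BB^{(2)}$, and $\log|\mathcal D_\sigma|\le CL^4$. For vectors $y$ supported on $N_1$, define the nonrandom seminorm
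\[
\|y\|_\sigma=\E\max_{U\in\mathcal D_\sigma}|U|^{-1/2}|y'1_U| ,
\]
where the expectation is over $\BB^{(2)}$.

Let $\eps_s^\circ$ be $\eps^\circ$ with the entries outside $N_s$ set to zero. Since $\eps_1^\circ$ is independent of $\BB^{(2)}$, Hoeffding's inequality gives $\E\|\eps_1^\circ\|_\sigma\le C_0L^2$ for a constant $C_0$. The closed convex set $\mathcal K_\sigma=\{y:\|y\|_\sigma\le2C_0L^2\}$ therefore contains $\eps_1^\circ$ with probability at least $1/2$. By (F4) and a union bound, w.p.a.1 $\operatorname{dist}(\eps_1^\circ,\mathcal K_\sigma)\le L^2\sqrt k$ for every $\sigma$.

Write $\eps_1^\circ=y_1+\zeta_1$, where $y_1$ is the point of $\mathcal K_{\hat\sigma}$ nearest to $\eps_1^\circ$. Both terms are functions of $\BB^{(1)}$, and $\|\zeta_1\|\prec\sqrt k$. Decompose $\eps_2^\circ=y_2+\zeta_2$ in the same way, with the halves exchanged. Markov's inequality, applied conditionally on $\BB^{(s)}$, shows that w.p.a.1
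\begin{equation}\label{eq:ys}
|y_s'1_{A\setminus B}|\le L^3|A\setminus B|^{1/2}\qquad\text{for all }A\in\mathcal C(\hat\theta),\ B\in\mathcal B(\bar\theta),\ s=1,2 .
\end{equation}

Now apply Lemma \ref{lem:infer} with $\pi_s$ proportional to the weights $|\zeta_{si}|+\Pi_{ii}^{1/2}+(k/n)^{1/2}$. By Cauchy--Schwarz their total is $\prec\sqrt{nk}$. For each $A$ we obtain $B\subset A$ such that $U=A\setminus B$ satisfies, uniformly in $A$,
\[
|U|\prec n\sqrt h,\qquad\sum_{i\in U}\big(|\zeta_{1i}|+|\zeta_{2i}|+\Pi_{ii}^{1/2}\big)\prec\sqrt{nkh}.
\]
By Hoeffding's inequality, w.p.a.1 $|(\Pi\eps^\circ)_i|\le L\Pi_{ii}^{1/2}$ for all $i$. With \eqref{eq:ys}, this yields
\[
|(w_A-w_B)'\eps^\circ|=n^{-1/2}|1_U'(y_1+y_2+\zeta_1+\zeta_2-\Pi\eps^\circ)|\prec h^{1/4}+\sqrt{kh},
\]
uniformly in $A$. Lemma \ref{lem:embed}(b) transfers this bound to $\tilde\eps$, which proves \eqref{eq:goal}.
\end{proof}

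It remains to replace $\tilde\eps$ by a normal vector. Put $J=\lceil(kh)^{-1/10}\rceil$. Group the nonempty members of $\mathcal C(\tilde\theta)$ by the interval $((l-1)n/J,\,ln/J]$ that contains their size, and take the smallest member of each group as its representative. Since the family is nested, each set is within $\rho$-distance $J^{-1/2}$ of its representative. Let $\mathbf w$ be the $n\times J$ matrix of the vectors $w_A$ of the representatives, padded with zero columns. It is a function of $\WW$.

\begin{lemma}\label{lem:gauss}
There is $\gamma\sim N(0,V)$, independent of $\WW$, with $\max_{A\in\mathcal C(\tilde\theta)}|w_A'(\tilde\eps-\gamma)|\prec(kh)^{1/20}$.
\end{lemma}

\begin{proof}
Put $\Omega_t=\mathbf w'Y_t\mathbf w$ and $\Omega=\mathbf w'V\mathbf w$. Take measurable polar decompositions $Y_t^{1/2}\mathbf w=U_t\Omega_t^{1/2}$ and $V^{1/2}\mathbf w=U\Omega^{1/2}$. In the enlarged filtration, $\mathbb V=\int U_t'd\tilde\BB$ is a standard Brownian motion in $\mathbb R^J$, so it is independent of $\WW$. With a new independent vector $\chi\sim N(0,I_n)$, put
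\[
\gamma=V^{1/2}\Big\{U\int_0^\infty e^{-t/2}d\mathbb V+(I-UU')\chi\Big\}.
\]
Given $\WW$, this vector is $N(0,V)$. Moreover, $\mathbf w'\gamma=\int_0^\infty e^{-t/2}\Omega^{1/2}d\mathbb V$ and $\mathbf w'\tilde\eps=\int_0^{t_0}\Omega_t^{1/2}d\mathbb V$.

By \eqref{eq:basic}, $\sum_iw_{A,i}^2w_{B,i}^2\le4h$. Hoeffding's inequality and \eqref{eq:EY} therefore give
\begin{equation}\label{eq:cov}
\E\max_{A,B\in\mathcal A}|w_A'(Y_t-e^{-t}V)w_B|\le L^C\sqrt{kh}.
\end{equation}
By (F7), $\|\Omega_t^{1/2}-e^{-t/2}\Omega^{1/2}\|_F^2$ is at most $J^2$ times the maximum in \eqref{eq:cov}. The It\^o isometry yields
\[
\E\|\mathbf w'(\tilde\eps-\gamma)\|^2\le L^CJ^2\sqrt{kh}+Je^{-t_0}\le L^C(kh)^{3/10}.
\]
Passing from a set to its representative costs $\prec J^{-1/2}$ uniformly, by \eqref{eq:subg} for $\tilde\eps$ and by normality for $\gamma$.
\end{proof}

We can now prove the main results.

\begin{proof}[Proof of Theorems \ref{th:null} and \ref{th:local}]
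Write $\hat R(A)$ for $\hat R_n^p(u)$ when $A=A(u,\hat\theta)$. Lemmas \ref{lem:ml} and \ref{lem:embed}(b) give
\begin{equation}\label{eq:first}
\max_{A\in\mathcal C(\hat\theta)}|\hat R(A)-w_A'(\tilde\eps+d)|\prec\sqrt{kh}.
\end{equation}
Since $\|d\|\le\bar c$, Lemmas \ref{lem:key} and \ref{lem:gauss} show that, w.p.a.1,
\begin{equation}\label{eq:master}
|\hat R(A)-w_{\tilde A}'(\gamma+d)|\le L^C\{\nu^{1/20}+\rho(A,\tilde A)\}\quad\text{for all }A\in\mathcal C(\hat\theta),\ \tilde A\in\mathcal C(\tilde\theta).
\end{equation}

Let $\phi_n(u)$ be the least $u'$ such that $A(u',\tilde\theta)$ is the image of $A(u,\hat\theta)$ under the map of Lemma \ref{lem:order}. That lemma and \eqref{eq:master} give (a). Using the maps in both directions gives (b) for $KS_n$. For $CvM_n^{1/2}$, pair $A_j(\hat\theta)$ with $A_j(\tilde\theta)$, and use Minkowski's inequality together with
\[
n^{-1}\sum_j\rho\{A_j(\hat\theta),A_j(\tilde\theta)\}^2=N/n^2\prec\sqrt h .
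\]

For (c), Lemma \ref{lem:ml} gives $\max_i|x_i'\hat\delta|\prec\sqrt h$. Hence (S) implies $\sup_u\rho\{A(u,\hat\theta),A(u,\theta_0)\}\prec h^{1/4}$. Combine \eqref{eq:first} with Lemmas \ref{lem:key} and \ref{lem:embed}(b).

Finally we remove $b$. The law of $\tilde\theta$ is within total variation distance $\|b\|\to0$ of $N(\theta_0+Z'd,I)$. A maximal coupling, constructed from $\tilde\theta$ and new independent randomness, gives a vector with the latter law that equals $\tilde\theta$ w.p.a.1 and is independent of $\gamma$. This is the $\tilde\theta_n$ of the theorems.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:boot}]
\emph{Step 1: coupling.} Condition on all variables constructed above. This leaves $F_n^*$ unchanged. Put $y^*=(\omega_i\eps_i)_{i\le n}$.

For $A\in\mathcal C(\hat\theta)$, the bootstrap process differs from $w_A'y^*$ by a linear combination of the multipliers. By Lemma \ref{lem:ml}, its coefficient vector has norm $\prec\sqrt h$, uniformly in $A$. The coefficient vector of $(w_A-w_{\tilde A})'y^*$ has norm at most $\rho(A,\tilde A)$. Hoeffding's inequality over $O(n^2)$ pairs and Lemma \ref{lem:order} give, as in the previous proof, $|T_n^*-T(y^*,\tilde\theta)|\prec h^{1/8}$.

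Let $y$ be either $y^*$ or a new $N(0,V)$ vector. Replacing sets by their representatives changes $T(y,\tilde\theta)$ by $\prec J^{-1/2}$, and leaves a $1$-Lipschitz function of $\mathbf w'y$. The rows of $\mathbf w$ have norms at most $2\sqrt{Jh}$, and their squared norms sum to at most $J$. So (F5) applies to $\mathbf w'y^*$ with $x=J^{-1/2}$ and $b\le CJ^4\sqrt h\to0$. The covariance of the coupled normal vector is $\Omega^*=\mathbf w'\operatorname{diag}(\eps_i^2)\mathbf w$. The argument for \eqref{eq:cov} and (F7) give $\|(\Omega^*)^{1/2}-\Omega^{1/2}\|_F^2\prec J^2\sqrt{kh}$. Altogether, for some $e_n=L^C\nu^{1/20}$ and uniformly in $t$,
\begin{equation}\label{eq:levy}
F_{\tilde\theta}(t-e_n)-o_p(1)\le F_n^*(t)\le F_{\tilde\theta}(t+e_n)+o_p(1).
\end{equation}
We take $e_n$ large enough to bound the error in Theorem \ref{th:null}(b) as well.

\emph{Step 2: anti-concentration.} We show that, for each $\eta>0$,
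\begin{equation}\label{eq:anti}
\sup_\theta\sup_{t\ge\eta}\PP\{|T(\gamma,\theta)-t|\le e_n\}\to0 .
\end{equation}
For the Kolmogorov--Smirnov statistic, the variables $\pm w_A'\gamma$, $A\in\mathcal C(\theta)$, whose standard deviation is below $1/L$ have expected maximum at most $CL^{-1/2}$. For the others, (F6) gives the bound $Ce_nL^{3/2}\to0$.

For the Cram\'er--von Mises statistic, write $T(\gamma,\theta)^2=\sum_l\sigma_l^2\chi_l^2$, with independent standard normal $\chi_l$, $\sigma_1\ge\sigma_2\ge\cdots$ and $\sum\sigma_l^2\le1$. Approximating $\mathcal C(\theta)$ by $r$ representatives gives an approximation of rank at most $r$, so $\sum_{l>r}\sigma_l^2\le1/r$. If $\sigma_1\le1/L$, then $\E T(\gamma,\theta)^2\le3/L$ and Markov's inequality applies. It also applies if $t>L$. In the remaining case, given $\chi_2,\chi_3,\dots$, the event in \eqref{eq:anti} confines $\sigma_1|\chi_1|$ to an interval of length at most $2\sqrt{te_n}$. Its probability is at most $CL^{3/2}\sqrt{e_n}\to0$.

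This proves \eqref{eq:anti}. With \eqref{eq:levy} it gives \eqref{eq:boot}.

\emph{Step 3: size.} Put $\tilde T=T(\gamma,\tilde\theta)$. By independence, its distribution function given $\tilde\theta$ is $F_{\tilde\theta}$, which has no atoms in $(0,\infty)$. Hence, for $a\in(0,1)$,
\[
\PP\{F_{\tilde\theta}(\tilde T)\ge1-a,\ \tilde T>0\}\le a,\qquad \PP\{F_{\tilde\theta}(\tilde T)\le a\}\le a .
\]
We now use Theorem \ref{th:null}(b), \eqref{eq:boot} and \eqref{eq:anti}. If $T_n>\max\{c_n^*,\eta\}$, then w.p.a.1 $\tilde T>0$, and
\[
F_{\tilde\theta}(\tilde T)\ge F_n^*(T_n)-o_p(1)\ge1-\alpha-o_p(1).
\]
If $T_n\le c_n^*$ and $c_n^*>\eta$, then w.p.a.1
\[
F_{\tilde\theta}(\tilde T)\le F_{\tilde\theta}(c_n^*+e_n)\le F_n^*(c_n^*-e_n)+o_p(1)\le1-\alpha+o_p(1).
\]
These two implications prove \eqref{eq:size}. The last claim follows by letting $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
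We use the original coordinates. Standard sub-Gaussian bounds give $\max_i\|x_i\|^2=O_p(k+L)$, $\max_i\lambda_i^2=O_p(L)$ and, w.p.a.1, $\mathcal I_n\succeq\sum g_ig_i'\succeq cnI$. Hence $h=O_p(kL^2/n)$.

Slabs in $\mathbb R^k$ have VC dimension $O(k)$. By the relative Vapnik--Chervonenkis inequality, w.p.a.1 every slab of probability $P$ contains at most $2nP+CkL$ of the $x_i$. Lemma \ref{lem:ml} gives $\|\hat\theta-\theta_0\|\prec\sqrt{k/n}$. Since $k\le nh$, the density bound implies (S) for such designs.

In each case, there are sets of designs with probability tending to one such that Assumption \ref{ass} holds along every sequence drawn from them. So \eqref{eq:size} holds uniformly over these sets, and we integrate over the design.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
For any estimator, the bootstrap process has conditionally sub-Gaussian increments with respect to $\rho$. A nested family has $\rho$-covering numbers at most $2+x^{-2}$ at radius $x$. Dudley's entropy bound shows that the bootstrap expectation of $T_n^*$ is at most a constant $C_1$ that depends only on the multiplier law. Thus $c_n^*\le C_1/\alpha$ always.

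\emph{Part (a).} Let $e_1,\dots,e_k$ be the standard basis. For each $j<k$, take a group of $m$ units with covariates $s_le_j$, where $s_l=1+l/m$ for $1\le l\le m$, and set $\theta_{0j}=2$. Take a last group of $n/2$ units with covariates $(1+2l/n)e_k$, and set $\theta_{0k}=6$. Then $h\asymp1/m\asymp k/n$ and (D) holds.

The likelihood and the projection separate across groups. By Hoeffding's inequality, $\max_j|\hat\theta_j-\theta_{0j}|<1/2$ with probability at least $1-2ke^{-cm}\to1$. On this event an interval of length $h$ contains $O(k)$ fitted indices, so (S) holds. Also, every fitted score in the last group exceeds all those in the other groups.

Consider one small group. Let $q_l(\theta)=\Psi(s_l\theta)$, let dots denote derivatives in $\theta$, and omit the argument at $\theta=2$. Put
\[
u_l(\theta)=1-\dot q_l(\theta)\frac{\sum_i\dot q_i(\theta)}{\sum_i\dot q_i(\theta)^2},\qquad\text{so that}\qquad\sum_l\dot q_l(\theta)u_l(\theta)=0\ \text{ for all }\theta.
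\]
Let $2+\delta$ be the ML estimator of the group, clipped to $[3/2,5/2]$. On the event above, the projected residuals of the group sum to
\[
X=\sum_l\{D_l-q_l(2+\delta)\}u_l(2+\delta).
\]
Put $S=\sum s_l\eps_l$ and $\mathcal I=\sum s_l\dot q_l\asymp m$. The score equation gives $|\delta|\le C|S|/m$ and $\delta=S/\mathcal I+O(S^2/m^2)$. Both remain true under clipping, which requires $|S|\ge cm$. Taylor expansion and the orthogonality above yield
\[
X=\sum\eps_lu_l+\delta\sum\eps_l\dot u_l+\tfrac12\delta^2\sum\eps_l\ddot u_l+\tfrac12\delta^2\sum\ddot q_lu_l+O(m|\delta|^3).
\]
Hence $\operatorname{Var}X=O(m)$. We have $\E S\eps_l=\dot q_l$, and differentiating the orthogonality gives $\sum\dot q_l\dot u_l=-\sum\ddot q_lu_l$. Therefore
\[
\E X=-\frac{1}{2\mathcal I}\sum_l\ddot q_lu_l+O(m^{-1/2})=\frac1{2\mathcal I}\sum_l\dot q_l\,(s_l\tanh s_l)\,u_l+O(m^{-1/2}).
\]

Now $\dot q_l=s_lv(2s_l)$, and $sv(2s)$ is strictly decreasing on $[1,2]$ because $2s\tanh s>1$ there. So $u_l$ is strictly increasing in $s_l$, and it has mean zero under the weights $\dot q_l$. The function $s\tanh s$ is also strictly increasing. Passing to Riemann integrals shows that $\E X$ converges to a positive multiple of the covariance of two strictly increasing functions, which is positive.

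The small groups are independent, so together they contribute $(c+o(1))\sqrt{k/m}+O_p(1)$ to the process at every threshold in the last group, for some $c>0$. The last group contributes $O_p(1)$, uniformly in the threshold. Indeed, its ordering is nonrandom, its partial sums of errors are $O_p(\sqrt n)$ by Kolmogorov's inequality, and its single coefficient has error $O_p(n^{-1/2})$. Thus $\hat R_n^p$ diverges uniformly over the fitted scores of half the sample. Both statistics diverge, while $c_n^*$ stays bounded.

\emph{Part (b).} Let $k=2N+1$ and $x_i=(1,s_i')'$, where $s_i$ takes each value in $\{-1,1\}^{2N}$ equally often and $n$ runs through the multiples of $4^N$. Let $\theta_0=0$. The variables
\[
X_l=n^{-1/2}\sum_i(D_i-\tfrac12)s_{i,2l-1}s_{i,2l},\qquad l\le N,
\]
converge jointly to $\chi_l/2$, with $\chi_l$ independent standard normal. Let $\hat l$ maximize $|X_l|$. Let $\check\theta_n$ have coefficient $1/n$ on each of $s_{2\hat l-1}$ and $s_{2\hat l}$, and zero elsewhere.

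The lowest fitted score is shared by the quarter of the sample on which both of these covariates equal $-1$. For that set $A$, the entries of $(I-\Pi)1_A$ are $s_{i,2\hat l-1}s_{i,2\hat l}/4$. Also $\|\Pi(\check\theta_n)-\Pi\|=O(1/n)$ and $\|\eps(\check\theta_n)-\eps\|=O(n^{-1/2})$. So the process at the lowest score equals $X_{\hat l}/4+o(1)$, and both statistics are at least $|X_{\hat l}|/8-o(1)$. It follows that
\[
\liminf_n\PP(T_n>c_n^*)\ge\PP\Big(\max_{l\le N}|\chi_l|>16C_1/\alpha\Big),
\]
which exceeds $\beta$ when $N$ is large.
\end{proof}

\end{document}
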